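# Query Estimation exploiting Small Overlaps: The Sample Exponent, within a Factor of Two, for Belief Nets with Bounded Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Greiner, Schuurmans and O'Brien asked how best to estimate one query $P(C=c\mid \mathbf E=\mathbf e)$ from complete data, given a correct belief net structure. We determine the best possible sample size, up to a factor of two in the exponent, in the following setting. The structure and a small relative error are fixed, each variable has $d$ values, $d$ grows through the powers of two, and every table entry is within a constant factor of $1/d$. For every structure and query, the minimax sample size lies between orders $d^{w}$ and $d^{2w}$. The *overlap width* $w$ is computed in polynomial time from the pairwise intersections of families and the positions of the query variables. Both extremes occur for every $w$.

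The asymptotic variance formula can understate the optimal exponent by any amount, and unbiased estimators can exceed it by any amount. The price of unbiasedness also appears with binary variables. There are $n$-node structures, with entries in $[0.1,0.9]$, on which polynomially many tuples suffice but every unbiased estimator needs $2^{\Omega(\sqrt n)}$.

## 1 Introduction

A hospital registry describes each patient by a list of codes (diagnosis, drug, procedure), each with thousands of possible values. An analyst wants the probability of one outcome given one combination of codes. Typically no record matches that combination. A belief net structure lets the analyst assemble the answer from partial matches, but most rows of its tables will have no matching record either.

Greiner, Schuurmans and O'Brien [GSO02] showed that either of the two natural estimators, the empirical frequency and the fitted network, can be exponentially worse than the other. They proposed deleting arcs until no row is empty, with the aim of an unbiased estimate of small variance, and they gave a formula for the asymptotic variance. Their analysis does not say how far one could go with an arbitrary estimator.

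We answer this question when

- the structure and the query are arbitrary but fixed,
- the number $d$ of values per variable is large (a power of two, for the lower bounds), and
- each table entry is within a constant factor of $1/d$.

The last assumption is the discrete form of the usual requirement that densities be bounded above and below. For small fixed relative error, the best sample size is then between orders $d^w$ and $d^{2w}$, for a simple graph parameter $w$.

What matters is how many variables two tables have in common. A table may have many parents, and may share every one of them with some other table. If it shares only a few with each single table, and involves few query variables, it need never be learned. On the other hand, a chain of tables with large pairwise overlaps can conceal the response, even when each table involves only one evidence variable.

§2 defines the problem and states the main theorem. §3 gives the lower bound. §4 gives the estimator and shows that the factor of two cannot be removed. §5 compares the optimum with the variance formula and with unbiased estimators, and includes a result for binary variables. §6 discusses earlier work. The longer proofs are in the Appendix.

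## 2 Foundations

Let $G$ be a directed acyclic graph on $V=[n]=\{1,\dots,n\}$, numbered in topological order. Each variable has $d$ values. The *family* $F_v$ consists of $v$ and its parents, and $F(K)=\bigcup_{v\in K}F_v$. The query is $q=P(C=c\mid\mathbf E=\mathbf e)$, and $T=\{C\}\cup\mathbf E$ is the set of *query variables*. To *clamp* a subset of $T$ is to fix it at its query values.

We assume that every node is in $T$ or has a descendant in $T$. Any other node can be ignored in the upper bounds and given a uniform table in the lower bounds.

Fix $\Lambda>1$ and put $\eta=1-1/\Lambda$. The model $\mathcal M$ consists of all parameter settings $\Theta$ for $G$ whose entries lie in $[1/(\Lambda d),\Lambda/d]$. We write $f_v(x_{F_v})\in[1/\Lambda,\Lambda]$ for $d$ times the table of $v$. Thus $\prod_v f_v$ is the joint density with respect to the uniform distribution.

**The standard estimators.** We use the names from [GSO02]. $\mathrm{ML}_Q$ returns the empirical conditional frequency. $\mathrm{ML}_\Theta$ fills each table with empirical frequencies and then performs inference. $\mathrm{RML}_{\Theta,Q}$ applies $\mathrm{ML}_\Theta$ to a "legal" subgraph. Among other conditions, such a subgraph must keep relevant evidence relevant and have no empty row.

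**The goal.** Since $q$ is of order $1/d$, we measure relative error. Let $N(d)$ be the least $m$ for which some estimator, given $m$ independent complete tuples, achieves $|\hat q-q|\le\varepsilon q$ with probability at least $2/3$ for every $\Theta\in\mathcal M$. Constants in statements about $\mathcal M$ may depend on $G$, $C$, $\mathbf E$, $\Lambda$ and $\varepsilon$, but never on $d$.

**Definition 1**

- *The* overlap *of distinct nodes is $o(u,v)=|(F_u\cap F_v)\setminus T|$.*
- *The* load *of a set of nodes is $\ell(K)=|F(K)\cap T|$.*
- *A nonempty set $K$ is* $s$-connected *if the pairs in $K$ with overlap at least $s$ form a connected graph on $K$. Singletons always qualify.*
- *A* block *is a maximal 1-connected set. A block $Q$ is* relevant *if $C\in F(Q)$. Let $R$ be the union of the relevant blocks.*
- *The* overlap width *$w$ is the largest $s$ such that some $s$-connected $K\subseteq R$ has $\ell(K)\ge s$.*

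Taking $K=\{C\}$ shows that $w\ge1$. To compute $w$, find for each $s\le n$ the connected components of the graph of overlaps at least $s$, and inspect their loads.

**Theorem 2** *For every structure, every query, every $\Lambda>1$ and every $0<\varepsilon<\eta^n$, there are positive constants $\alpha_1,\alpha_2$ such that*
$$\alpha_1\,d^{\,w}\ \le\ N(d)\ \le\ \alpha_2\,d^{\,2w}$$
*whenever $d$ is a sufficiently large power of two. The upper bound holds for all $d$ and all $\varepsilon>0$.*

**A family of examples.** Let $J$ be a connected graph on $[r]$, with $r\ge2$, and let $a,s\ge1$. The structure $G(J,a,s)$ has

- a set $Z_{ij}$ of $s$ non-query roots for each edge $ij$ of $J$;
- a set $E_i$ of $a$ evidence roots for each $i\in[r]$;
- nodes $W_1,\dots,W_r$, where the parents of $W_i$ are $E_i$ and the sets $Z_{ij}$ of the edges at $i$;
- the node $C$, with parents $W_1,\dots,W_r$.

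Neighbouring $W_i$ have overlap $s$, and all other overlaps are at most 1. Hence $w=\max\{a,\min(s,ra)\}$.

## 3 Dealing with Large Overlaps

**Theorem 3** *If $\varepsilon<\eta^n$, then $N(d)=\Omega(d^w)$ as $d$ runs through the powers of two.*

Two tables that share $w$ variables can both contain the same random sign function of those variables. The function cancels when the tables are multiplied, but it makes each table look like noise on its own. Such masks can be chained along a tree. If each table is also switched on only at the query values, then the response depends on one hidden sign that the data almost never reveal.

The following lemma lets us plant this construction in any relevant block. It attaches to each value $x_v$ a *label* $y_v\in\{0,\dots,D-1\}$, where $D=d/2^{2n^2}$. The query values have label 0.

**Lemma 4** *Let $d>2^{2n^2}$ be a power of two, and let $K$ be a nonempty subset of a relevant block $Q$. There are $\pm1$-valued functions $\psi_v$ $(v\in K)$ of a tuple with the following property. For any functions $g_v(y_{F_v})\in[-1,1]$ $(v\in K)$ there is a $\Theta(g)\in\mathcal M$ such that:*

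*(a) The labels are independent and uniform. Under $\Theta(0)$, the $\psi_v$ are fair signs, independent of each other and of the labels.*

*(b) The likelihood ratio of $\Theta(g)$ to $\Theta(0)$ is $\prod_{v\in K}(1+\eta\,\psi_v\,g_v)$.*

*(c) The response is $q=(1+\eta^{|Q|}\,\Gamma(g))/d$, where $\Gamma(g)=\mathbb E\big[\prod_{v\in K}g_v\,\big|\,y_T=0\big]$.*

By (a) and (b), the law of a sample given its labels depends on $g$ only through the values of the $g_v$ at those labels. In a lower bound we may therefore reveal these values to the estimator and disregard the rest of each tuple.

## 4 Dealing with Small Overlaps

### 4.1 Matching Moments

Partition $R$ into *clusters*. The *cost* of a cluster is
$$\mathrm{cost}(K)=\ell(K)+\max_{u\in K,\ v\in V\setminus K}o(u,v),$$
where an empty maximum is 0. The total number of variables that $K$ shares with the rest of the network does not appear.

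**The estimator.** For a cluster $K$, a set $U\in\{T,\mathbf E\}$ and an index $j\le n$, put $U_K=U\cap F(K)$. A *test* is a function of a tuple of the form
$$\phi(x)=d^{\,|U_K\cap[j]|}\cdot\mathbf 1\{x\text{ has the query values on }U_K\cap[j]\}\cdot\prod_{u\in K,\ v\in V\setminus K}\phi_{uv}(x),$$
where $\phi_{uv}$ takes values in $[-1,1]$ and depends only on the variables in $(F_u\cap F_v\cap[j])\setminus U$.

The estimator MM chooses $\hat\Theta\in\mathcal M$ to minimize the largest difference, over all tests, between $\mathbb E_{\hat\Theta}\phi$ and the sample mean of $\phi$. It returns the response of $\hat\Theta$.

**Theorem 5** *For any fixed $\varepsilon>0$ and any partition of $R$ into clusters of cost at most $\lambda$, MM achieves relative error $\varepsilon$ with probability at least $2/3$, throughout $\mathcal M$, from $O(d^\lambda)$ tuples.*

To deduce the upper bound in Theorem 2, take the clusters to be the maximal $(w+1)$-connected subsets of $R$. Each has load at most $w$, by the definition of $w$. Each has overlap at most $w$ with every node outside it. So every cost is at most $2w$.

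The tables of $\hat\Theta$ may be far from the true ones. The substance of Theorem 5 is that they nevertheless give the right response.

For $U\in\{T,\mathbf E\}$, let $\mu_U(\Theta)$ be the uniform average of $\prod_{v\in R}f_v$ with $U$ clamped. A family of a node outside $R$ does not contain $C$, and it meets $F(R)$ only in evidence variables. Those tables therefore cancel from the conditional probability, and
$$q=\frac{\mu_T}{d\,\mu_{\mathbf E}},\qquad \Lambda^{-n}\le\mu_T,\ \mu_{\mathbf E}\le\Lambda^n. \tag{1}$$

**Lemma 6** *For every $\gamma>0$ there is a $\delta>0$, independent of $d$, with the following property. If $\Theta,\Theta'\in\mathcal M$ satisfy $|\mathbb E_\Theta\phi-\mathbb E_{\Theta'}\phi|\le\delta$ for every test $\phi$, then $|\mu_U(\Theta)-\mu_U(\Theta')|\le\gamma$ for both $U=T$ and $U=\mathbf E$.*

There are two obstacles to proving this. First, one outside family can contain many variables of a cluster, while meeting each of the cluster's families in only a few. Second, the data show a cluster's tables only after multiplication by other unknown tables, which may be too large to learn. Lemmas 11 and 12 in the Appendix remove these obstacles in turn.

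### 4.2 Tightness

**Theorem 7** *For every $s\ge1$ there is a structure and query of width $s$ with $N(d)=\Theta(d^s)$, and another of width $s$ with $N(d)=\Theta(d^{2s})$. Here $\varepsilon<\eta^n$, and $d$ runs through the powers of two.*

So neither bound in Theorem 2 can be improved as a function of $w$. We add three comments.

(1) The single cluster $R$ has cost at most $|T|$. Singleton clusters have cost at most the size of the largest family. These two partitions play the roles of $\mathrm{ML}_Q$ and $\mathrm{ML}_\Theta$.

(2) The bounds meet on the two motivating examples of [GSO02]. For naïve Bayes with the features as evidence, $w=2$ and singletons have cost 2, so $N(d)=\Theta(d^2)$. For inverted naïve Bayes with no evidence, $w=1$ and $R$ has cost 1, so $N(d)=\Theta(d)$.

(3) Let $K_r$ be the complete graph. The structure $G(K_r,1,1)$ has width 1, so $O(d^2)$ tuples suffice for every fixed $r$. By contrast, $\mathrm{ML}_Q$ needs $\Omega(d^r)$ tuples merely to see the evidence, and $\mathrm{ML}_\Theta$ needs $d^r$ to fill the table of $C$. So does $\mathrm{RML}_{\Theta,Q}$, because deleting $W_i\to C$ would d-separate $E_i$ from $C$.

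## 5 Variance and Bias

### 5.1 The Asymptotic Variance

Theorem 6 of [GSO02] gives the asymptotic variance of $\mathrm{ML}_\Theta$. Evaluate that formula at the true parameters, replacing each count by its expectation, and call the result $\sigma_m^2(\Theta)$. Dropping its subtracted squares gives
$$\sigma_m^2(\Theta)\ \le\ \frac{q^2}{m}\sum_v\sum_{x_{F_v}}\frac{\big[P(x_{F_v}\mid c,\mathbf e)-P(x_{F_v}\mid\mathbf e)\big]^2}{P(x_{F_v})}. \tag{2}$$

**Theorem 8** *Let $s\ge2$ and let $J$ be the path on $s$ vertices. On $G(J,1,s)$ we have $\sigma_m^2(\Theta)/q^2=O(d/m)$ uniformly over $\mathcal M$. Nevertheless $N(d)=\Omega(d^s)$, for $\varepsilon<\eta^n$ and $d$ a power of two.*

**Proof:** Every marginal density lies in $[\Lambda^{-n},\Lambda^n]$. Hence conditioning on the values of $U\subseteq T$ multiplies $P(x_{F_v})$ by at most $\Lambda^{3n}d^{|F_v\cap U|}$. Each family here contains at most one query variable, so each inner sum in (2) is at most $2\Lambda^{3n}d$. The width is $s$, and Theorem 3 applies. ∎

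Thus the formula can predict vanishing error at every point of the model, at sample sizes where no estimator succeeds.

### 5.2 Unbiased Estimators

We allow an estimator to be undefined on some samples, as $\mathrm{ML}_Q$ is. Call it *unbiased* on a model if, at every point of the model, it is defined with probability at least $1/2$ and has mean $q$ given that it is defined. Its variance is also taken conditionally on being defined.

**Theorem 9** *On $G(K_r,1,1)$ we have $N(d)=O(d^2)$. However, let $d$ run through the powers of two. Every estimator that is unbiased on $\mathcal M$ and uses $m=o(d^{(r+1)/2})$ tuples has $\sup_{\mathcal M}\mathrm{Var}[\hat q]/q^2\to\infty$.*

This separation does not depend on large alphabets. It also holds for binary variables and growing structures, the setting of the examples in [GSO02].

**Theorem 10** *For every $r\ge2$ there is a structure on $n=\Theta(r^2)$ binary variables, and a query, such that the following hold on the model of all tables with entries in $[0.1,0.9]$.*

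*(a) For every $0<\varepsilon<1$, some estimator has error at most $\varepsilon$ with probability at least $2/3$ from $O(n^5/\varepsilon^2)$ tuples. The implied constant is absolute.*

*(b) Every unbiased estimator that uses at most $2^{r/2-1}$ tuples has variance at least $1.28^{\,r}/8$ at some point of the model.*

## 6 Related Results

The closest work is [GSO02], which poses the problem and separates $\mathrm{ML}_Q$ from $\mathrm{ML}_\Theta$. Van Allen et al. [VSGH08] develop the variance formula in a Bayesian setting. Gogate and Dechter [GD12] use independencies to reduce the variance of importance sampling. Guo, Perković and Rotnitzky [GPR23] find, for an arbitrary graph, the variables needed for asymptotically efficient estimation of an interventional mean. These results concern particular estimators, or the limit in which the sample grows while the distribution stays fixed.

Finite-sample bounds for learning a whole network [Das97, CDKS17] grow with the size of its tables. For a single functional, Zeng et al. [ZBHK24] obtain nearly matching bounds for the average treatment effect with one covariate that has many categories. Their result concerns one graph, and it needs no bounds on the covariate's distribution. That a finite information bound may be unattainable is known from [RB90, RR97]. Theorem 8 exhibits this for ordinary belief net queries, with an arbitrary gap in the exponent. We know of no earlier result that determines a query's sample exponent, within a constant factor, for every structure.

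Several of our tools are borrowed.

- MM is a minimum-distance estimator [Yat85]. Its tests are of the cut-norm type [FK99], and fitting a table only against a class of tests is the idea of multiaccuracy [HKRR18].
- Lemma 11 is a form of the relative independence used in hypergraph limit theory [Tao07, ES12]. We include a short proof.
- The induction along the topological order in Lemma 6 is modelled on the identification of component factors by Tian and Pearl [TP02].
- Hiding information behind random signs is standard in testing lower bounds [Pan08].
- Lemma 13 is an instance of Bhattacharyya's method [Bha46].

## 7 Conclusion

### 7.1 Future work

1. We have not determined the exact exponent of each structure. Theorem 7 shows that it is not a function of $w$.
2. Lemma 6 is proved by compactness, so the constant in Theorem 5 is not explicit. It would be useful to know its dependence on $\varepsilon$ and $n$.
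3. Our upper bounds concern sample size. We make no claim that the estimators are computationally efficient.

### 7.2 Contributions

For fixed structures with large alphabets and entries within a constant factor of uniform, pairwise overlaps determine the sample exponent of a query within a factor of two. This limits what any method can gain from a known structure, and a moment-matching estimator comes within that factor of the limit. The two criteria used in [GSO02] can miss the limit in opposite directions: asymptotic variance can promise more than any estimator delivers, and unbiasedness can rule out every estimator that uses a near-optimal number of tuples.

## A Proofs

### A.1 The lower bound

**Proof of Lemma 4:** Write each value as a label together with $2n^2$ *control bits* in $\{\pm1\}$. Do this so that each query value has label 0 and all bits $+1$. For $v\in Q$, build a product $\psi_v$ of control bits as follows, using a fresh bit each time.

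- For each pair $\{u,v\}\subseteq Q$ and each $z\in(F_u\cap F_v)\setminus T$, put one bit of $z$ into both $\psi_u$ and $\psi_v$.
- For each $v\in Q\cap T$, put one bit of $v$ into $\psi_v$ alone.
- Choose one $u\in Q$ with $C\in F_u$, and put one bit of $C$ into $\psi_u$ alone.

Each $\psi_v$ depends only on $F_v$ and contains a bit of $v$ itself. Indeed, if $v\notin T$ then $v$ has a child $u$, so $v\in(F_u\cap F_v)\setminus T$ and $u\in Q$.

Set $g_v=1$ for $v\in Q\setminus K$. Define
$$f_v=1+\eta\psi_vg_v\quad(v\in Q),\qquad f_v=1\quad(v\notin Q).$$
Each $f_v$ lies in $[1/\Lambda,\Lambda]$ and averages to 1 over the control bits of $v$. So these are valid tables, and the labels are independent and uniform.

Given all the labels, the control bits can be generated in topological order with conditional densities $f_v$. Under $\Theta(0)$ we have $f_v=1$ for $v\in K$, so $\psi_v$ is fair given the labels and all earlier bits. This proves (a), and (b) is immediate.

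For (c), expand $\prod_{v\in Q}f_v$ over the subsets of $Q$. Since $Q$ is 1-connected, every nonempty proper subset separates some pair with positive overlap. Its term contains a bit of a non-query variable exactly once, and so averages to zero.

In the term for $Q$ itself, all bits of non-query variables cancel. With $T$ clamped, this term averages to $\eta^{|Q|}\Gamma(g)$. With only $\mathbf E$ clamped, it averages to zero because of the extra bit of $C$. Hence $P(c,\mathbf e)=d^{-|T|}(1+\eta^{|Q|}\Gamma(g))$ and $P(\mathbf e)=d^{-|\mathbf E|}$. ∎

**Proof of Theorem 3:** Let $K\subseteq R$ be $w$-connected with $\ell(K)\ge w$. It lies in one relevant block $Q$. Choose

- a spanning tree of $K$, with root $\rho$, whose edges have overlap at least $w$;
- for each tree edge $uv$, a set $S_{uv}\subseteq(F_u\cap F_v)\setminus T$ of size $w$;
- a set $T_0\subseteq T\cap F(K)$ of size $w$.

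Independently draw a fair sign $\sigma$ and, for each tree edge, a uniformly random sign function $h_{uv}$ of $y_{S_{uv}}$. Put $\sigma_\rho=\sigma$ and $\sigma_v=1$ for $v\ne\rho$. Apply Lemma 4 with
$$g_v=\sigma_v\cdot\mathbf 1\{y_{F_v\cap T}=0\}\prod_{u:\ uv\text{ is an edge}}h_{uv}(y_{S_{uv}}). \tag{3}$$
Each $h_{uv}$ occurs twice in $\prod_v g_v$, so $\Gamma(g)=\sigma$ and $q=(1+\sigma\eta^{|Q|})/d$. An estimate with relative error $\varepsilon<\eta^n$ therefore determines $\sigma$.

Say that two tuples *collide* if their labels agree on some $S_{uv}$. Call a component $X$ of the collision graph *full* if, for every $z\in T_0$, some tuple of $X$ has $y_z=0$.

*Step 1: if no component is full, the sample is independent of $\sigma$.* Fix labels for which no component is full. For each component $X$, choose $z\in T_0$ with $y_z\neq0$ throughout $X$, and a node $v_X\in K$ whose family contains $z$. Then $g_{v_X}$ vanishes on $X$.

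Now negate $\sigma$. Also, for each $X$ and each edge $uv$ on the tree path from $\rho$ to $v_X$, negate $h_{uv}$ at the arguments that occur in $X$. Different components use different arguments, so these changes do not interfere.

On a tuple of $X$, each $g_v$ with $v\ne v_X$ undergoes an even number of sign changes, and $g_{v_X}$ stays zero. We have thus found a measure-preserving bijection that reverses $\sigma$ and preserves every revealed value.

*Step 2: full components are unlikely.* The components depend only on labels outside $T$. Given the components, $X$ is full with probability at most $(|X|/D)^w$. Let $X_1$ be the component of the first tuple. Then
$$P(\text{some component is full})\le D^{-w}\,\mathbb E\sum_X|X|^w=mD^{-w}\,\mathbb E|X_1|^{w-1}.$$

If $|X_1|\ge j$, the collision graph contains a tree on $j$ tuples that includes the first. A given tree is present with probability at most $(nD^{-w})^{j-1}$, as one sees by removing leaves one at a time. By Cayley's formula,
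$$P(|X_1|\ge j)\le\binom{m-1}{j-1}j^{\,j-2}(nD^{-w})^{j-1}\le(3nmD^{-w})^{j-1}.$$

Suppose $m\le\alpha D^w$ with $\alpha\le1/(6n)$. Then a full component exists with probability at most $\alpha\sum_j j^{w-1}2^{1-j}$, which is below $1/10$ for a small constant $\alpha$. In that case no rule guesses $\sigma$ with probability above $11/20<2/3$. ∎

### A.2 The upper bound

We first set up a space in which errors that tend to zero become exact orthogonality.

Fix a finite set $I$ of variables, a sequence of alphabet sizes $d_1,d_2,\dots$, and a nonprincipal ultrafilter on the positive integers. Consider uniformly bounded sequences $g=(g_i)$ of functions $g_i:[d_i]^I\to\mathbb R$. Define $\langle g,h\rangle$ as the limit, along the ultrafilter, of the uniform average of $g_ih_i$. Factoring out null sequences and completing gives a Hilbert space $\mathcal H$.

Multiplication by a bounded sequence extends to a bounded self-adjoint operator on $\mathcal H$. Averaging over the variables outside a set $S$ extends to an orthogonal projection $\mathbb E_S$.

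A *downset* is a nonempty collection of subsets of $I$ that is closed under taking subsets. For a downset $\mathcal A$, an *$\mathcal A$-product* is a finite product of bounded sequences, each depending only on the variables in one member of $\mathcal A$. Let $\mathcal H_{\mathcal A}$ be the closed span of the $\mathcal A$-products. Multiplication by an $\mathcal A$-product preserves $\mathcal H_{\mathcal A}$. Moreover,
$$\mathbb E_S\,\mathcal H_{\mathcal A}\subseteq\mathcal H_{\mathcal A|S},\qquad\text{where }\mathcal A|S=\{A\in\mathcal A:A\subseteq S\}. \tag{4}$$

To prove (4), let $g$ be an $\mathcal A$-product bounded by $B$. Fixing the variables outside $S$ turns $g$ into an $\mathcal A|S$-product. The average of $L$ independent random restrictions of $g_i$ has expected squared distance at most $B^2/L$ from $\mathbb E_Sg_i$. For each $i$, choose restrictions that achieve this bound. Letting $L\to\infty$ shows that $\mathbb E_Sg\in\mathcal H_{\mathcal A|S}$. Linearity and continuity give (4).

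**Lemma 11** *Let $\mathcal A,\mathcal B$ be downsets. If $g\in\mathcal H_{\mathcal A}$ and $g\perp\mathcal H_{\mathcal A\cap\mathcal B}$, then $g\perp\mathcal H_{\mathcal B}$.*

**Proof:** Use induction on $|\mathcal B\setminus\mathcal A|$. The case $\mathcal B\subseteq\mathcal A$ is trivial. Otherwise some maximal member $S$ of $\mathcal B$ is not in $\mathcal A$. Then $\mathcal B'=\mathcal B\setminus\{S\}$ is a downset, and $g\perp\mathcal H_{\mathcal B'}$ by induction.

Any $\mathcal B$-product has the form $hf$, where $h$ is a $\mathcal B'$-product and $f$ depends only on $S$. Put $\xi=\mathbb E_S(hg)$. We have $hg\in\mathcal H_{\mathcal A\cup\mathcal B'}$. Every member of $(\mathcal A\cup\mathcal B')|S$ is a proper subset of $S$, and so belongs to $\mathcal B'$. By (4), $\xi\in\mathcal H_{\mathcal B'}$. Therefore
$$\|\xi\|^2=\langle hg,\xi\rangle=\langle g,h\xi\rangle=0,$$
and $\langle g,hf\rangle=\langle\xi,f\rangle=0$. ∎

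**Lemma 12** *Let $g\in\mathcal H_{\mathcal A}$, and let $b$ be a $\mathcal B$-product bounded below by a constant $\beta>0$. If $bg\perp\mathcal H_{\mathcal A\cap\mathcal B}$, then $g\perp\mathcal H_{\mathcal B}$.*

**Proof:** Let $g_0$ be the projection of $g$ onto $\mathcal H_{\mathcal A\cap\mathcal B}$. Lemma 11 gives $g-g_0\perp\mathcal H_{\mathcal B}$. Since $bg_0\in\mathcal H_{\mathcal B}$,
$$0=\langle bg,g_0\rangle=\langle g,bg_0\rangle=\langle g_0,bg_0\rangle\ge\beta\|g_0\|^2.$$
So $g_0=0$, and $g\perp\mathcal H_{\mathcal B}$. ∎

**Proof of Lemma 6:** Suppose the claim fails for some $\gamma$. Then there are a fixed $U\in\{T,\mathbf E\}$ and a sequence of instances $(d_i,\Theta_i,\Theta_i')$ that agree within $1/i$ on all tests, while $|\mu_U(\Theta_i)-\mu_U(\Theta'_i)|>\gamma$.

Pass from $\Theta_i$ to $\Theta_i'$ by replacing the tables of one cluster at a time. It suffices to show that the change in $\mu_U$ at each step has limit zero along the ultrafilter.

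Fix a cluster $K$. Clamp $U_K$, and form $\mathcal H$ on $I=V\setminus U_K$. Let $\mathcal A$ be the smallest downset containing the sets $F_u\setminus U_K$ for $u\in K$. Let $\mathcal B$ be the smallest downset containing the sets $F_v\setminus U_K$ for $v\notin K$. Since $F_u\cap U\subseteq U_K$ for $u\in K$, the downset $\mathcal S=\mathcal A\cap\mathcal B$ is generated by the sets $(F_u\cap F_v)\setminus U$ with $u\in K$ and $v\notin K$.

For $0\le j\le n$, define the sequences
$$a_j=\prod_{u\in K,\ u\le j}f_u,\qquad b_j=\prod_{v\notin K,\ v\le j}f_v,$$
and define $a'_j,b'_j$ in the same way from the $\Theta'_i$. The $a$'s are $\mathcal A$-products and the $b$'s are $\mathcal B$-products. All of them are at least $\Lambda^{-n}$.

The product $a_jb_j$ is the marginal density of the first $j$ variables, with $U_K$ clamped. So the expectation of a test indexed by $(K,U,j)$ is the uniform average of $a_jb_j\prod\phi_{uv}$. Agreement on the tests shows that $a_jb_j-a_j'b_j'$ is orthogonal to $\mathcal H_{\mathcal S|[j]}$. This difference depends only on variables in $[j]$, so (4) gives
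$$a_jb_j-a_j'b_j'\ \perp\ \mathcal H_{\mathcal S}. \tag{5}$$

We claim that, for every $j$,
$$a_j-a_j'\perp\mathcal H_{\mathcal B}\qquad\text{and}\qquad b_j-b_j'\perp\mathcal H_{\mathcal A}.$$
Both differences vanish for $j=0$. Suppose the claim holds for $j-1$, and suppose $j\in K$. Then $b_j-b'_j=b_{j-1}-b'_{j-1}$ is orthogonal to $\mathcal H_{\mathcal A}$. Hence so is $a'_j(b_j-b'_j)$. Write
$$a_jb_j-a_j'b_j'=b_j(a_j-a_j')+a_j'(b_j-b_j').$$
Together with (5), this gives $b_j(a_j-a_j')\perp\mathcal H_{\mathcal S}$. Lemma 12 now yields $a_j-a_j'\perp\mathcal H_{\mathcal B}$. The case $j\notin K$ is the same with the roles of $\mathcal A$ and $\mathcal B$ exchanged. This proves the claim.

Finally, replacing the tables of $K$ changes $\mu_U$ by the uniform average of $(a_n'-a_n)h$. Here $h$ is the product of the current tables of $R\setminus K$, with all of $U$ clamped. Neither factor depends on $U\setminus U_K$, so we may take the average over $I$. As $h$ is a $\mathcal B$-product, the limit of the change is $\langle a_n'-a_n,h\rangle=0$. ∎

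**Proof of Theorem 5:** By (1), there is a constant $\gamma>0$ such that estimating $\mu_T$ and $\mu_{\mathbf E}$ within $\gamma$ gives relative error at most $\varepsilon$. Take the corresponding $\delta\le1$ from Lemma 6.

Fix $(K,U,j)$. Put $a=|U_K|$, and let $k$ be the largest size of $(F_u\cap F_v)\setminus U$ over $u\in K$ and $v\notin K$. If $U=T$, then $a+k=\mathrm{cost}(K)$. Passing to $U=\mathbf E$ changes nothing when $C\notin F(K)$. Otherwise it lowers $a$ by one and raises $k$ by at most one. So $a+k\le\lambda$ in every case.

The sampling error of a test is affine in each entry of each $\phi_{uv}$. Its absolute value is therefore maximized when all entries are $\pm1$, and there are at most $2^{n^2d^k}$ such tests. Each satisfies $|\phi|\le d^a$ and $\mathbb E_\Theta\phi^2\le\Lambda^nd^a$.

By Bernstein's inequality, the probability that one of these tests has sampling error above $\delta/2$ is at most
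$$2^{\,n^2d^k+1}\exp\!\Big(-\frac{m\delta^2}{16\Lambda^nd^a}\Big).$$
There are at most $2n^2$ triples $(K,U,j)$. So for a suitable $m=O(d^\lambda)$, with probability at least $2/3$ the true $\Theta$ matches the sample within $\delta/2$ on every test. The minimizer $\hat\Theta$ then does so too. Hence $\Theta$ and $\hat\Theta$ agree within $\delta$, and Lemma 6 applies. ∎

### A.3 The examples

**Proof of Theorem 7:** For the first structure, let $C$ have $s-1$ evidence roots as its parents. Then $R=\{C\}$, and both the width and the cost of $R$ equal $s$. Apply Theorems 3 and 5.

The second structure is $G(K_3,s,s)$. It has width $s$, so $N(d)=O(d^{2s})$. For the lower bound, take $K=\{W_1,W_2,W_3\}$ and use (3) with all three edges of the triangle, where $h_{ij}$ is a random sign function of the labels of $Z_{ij}$. Again $\Gamma(g)=\sigma$. Let $m\le\alpha D^{2s}$.

Call a tuple *active at $i$* if its labels vanish on $E_i$. The probability that some tuple is active at two indices is at most $3mD^{-2s}\le3\alpha$.

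Form a multigraph on the $3D^s$ entries of the three functions $h_{ij}$. A tuple that is active at $i$ contributes an edge joining the two entries read by $g_{W_i}$. A given tuple joins a given pair of entries with probability at most $D^{-3s}$. So the expected number of cycles whose edges come from distinct tuples is at most
$$\sum_{k\ge2}(3D^s)^k(mD^{-3s})^k\le\sum_{k\ge2}(3\alpha)^k.$$

For small $\alpha$, the multigraph is thus a forest with probability at least $9/10$. In a forest with independent fair signs on the vertices, the products across the edges are independent fair signs. The revealed values are then independent of $\sigma$, and we conclude as in Theorem 3. ∎

Theorems 9 and 10 share one calculation.

**Lemma 13** *Suppose each tuple carries labels in $\{0,\dots,D-1\}$ for the roots of $G(K_r,s,s)$. Suppose the model contains a distribution $P_g$ for every choice of $[-1,1]$-valued functions $g_i$ of the labels of the parents of $W_i$. Suppose these distributions satisfy (a) and (b) of Lemma 4 and have response $q_0+\kappa\Gamma(g)$. Then every unbiased estimator based on $m$ tuples has, under $P_0$,*
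$$\mathrm{Var}[\hat q]\ \ge\ \frac{\kappa^2}{2\,\eta^{2r}\,\Sigma},\qquad\text{where }\ \Sigma=\sum_{j=1}^r j^{\,r}\big(mD^{-s(r+1)/2}\big)^j.$$

**Proof:** Let $z$ range over the labelings of the roots that vanish on the evidence, and let $L$ be their number. For $\tau\in[-1,1]^r$, let $g_i$ be $\tau_i$ times the indicator that the parents of $W_i$ are labelled as in $z$. Then $\Gamma(g)=L^{-1}\prod_i\tau_i$.

Let $X$ equal $\hat q-q_0$ when $\hat q$ is defined, and 0 otherwise. Unbiasedness says that
$$\mathbb E_gX=\kappa\,\Gamma(g)\,P_g(\text{defined}).$$
By (b), both sides are polynomials in $\tau$. Compare the coefficients of $\prod_i\tau_i$, and sum over $z$. This gives
$$\eta^r\,\mathbb E_0[X\Phi]=\kappa\,P_0(\text{defined}),\qquad\text{where }\ \Phi=\sum_{\iota:[r]\to[m]}I_\iota\prod_{i=1}^r\psi_i^{(\iota(i))}. \tag{6}$$
Superscripts index tuples. The variable $I_\iota$ indicates that each $E_i$ has zero labels in tuple $\iota(i)$, and that each $Z_{ik}$ has the same labels in tuples $\iota(i)$ and $\iota(k)$.

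By (a), the products of signs for distinct maps $\iota$ are orthonormal given the labels. Hence
$$\mathbb E_0\Phi^2=\sum_\iota P_0(I_\iota=1)=\sum_\iota D^{-s(r+x(\iota))},$$
where $x(\iota)$ counts the pairs $i<k$ with $\iota(i)\ne\iota(k)$.

Suppose $\iota$ takes $j\ge2$ values. Each of its $j$ fibres is left by at least $r-1$ edges of $K_r$. So $r+x(\iota)\ge r+j(r-1)/2\ge j(r+1)/2$. The final bound also holds for $j=1$. At most $m^jj^r$ maps take $j$ values, so $\mathbb E_0\Phi^2\le\Sigma$.

Now apply Cauchy–Schwarz to (6), using $\mathbb E_0X^2=P_0(\text{defined})\,\mathrm{Var}[\hat q]$ and $P_0(\text{defined})\ge1/2$. ∎

**Proof of Theorem 9:** The width is 1, so $N(d)=O(d^2)$. Lemma 4 with $K=\{W_1,\dots,W_r\}$ supplies the hypotheses of Lemma 13, with $s=1$, $q_0=1/d$ and $\kappa=\eta^{|Q|}q_0$. If $m=o(d^{(r+1)/2})$, then $\Sigma\to0$. ∎

**Proof of Theorem 10:** Take $G(K_r,3,3)$ with all values in $\{\pm1\}$. Replace $C$ by a chain $Y_1,\dots,Y_r$, where $Y_1$ has parent $W_1$, and $Y_i$ has parents $Y_{i-1}$ and $W_i$ for $i>1$. The query is $P(Y_r=1\mid\mathbf E=\mathbf e)$.

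*Part (b).* Make the roots fair and treat their values as labels, with $D=2$ and the evidence values labelled 0. Give $W_i$ conditional mean $0.8\,g_i$. Let $Y_1=W_1$ and $Y_i=Y_{i-1}W_i$, except that each $Y_i$ is negated independently with probability $0.1$.

All entries lie in $[0.1,0.9]$, and the response is $\frac12+\frac12\,0.64^r\,\Gamma(g)$. So Lemma 13 applies with $\psi_i=W_i$, $\eta=0.8$, $s=3$ and $\kappa=0.64^r/2$. Since $j\le2^{j-1}$ and $m\le2^{r/2-1}$,
$$\Sigma\le2^{-r}\sum_{j\ge1}(m2^{-r/2})^j\le2^{-r}.$$
The variance is therefore at least $0.64^r\,2^r/8=1.28^r/8$.

*Part (a).* Let $\delta$ be a small constant multiple of $\varepsilon/n^2$, and split the sample into two halves.

Use the first half to estimate every entry in the tables of the roots and the $Y_i$ within $\delta$. Each of these rows has probability at least $0.01$, so $O(\delta^{-2}\log n)$ tuples suffice with probability at least $5/6$. Let $\hat{\mathbb E}$ denote expectation under the estimated product law of the non-evidence roots. This law is within $n\delta$ of the true one in total variation.

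Let $Z_i=(Z_{ik})_{k\ne i}$, and let $p_i(z)$ be the probability that $W_i=1$ given $Z_i=z$ and the query values of $E_i$. Under the estimated tables of the chain, let $\Delta_i\big((w_k)_{k\ne i}\big)\in[-1,1]$ be the change in the probability of $Y_r=1$ when $W_i$ switches from $-1$ to $1$. Consider the functions
$$\phi(Z_i)=\Delta_i\big((u_k(Z_{ik}))_{k\ne i}\big),\qquad u_k:\{\pm1\}^3\to\{\pm1\}.$$
For each $i$ there are at most $256^r$ of them.

A tuple matches the query on $E_i$ with probability at least $10^{-3}$, and this event is independent of $Z_i$. Over the matching tuples in the second half, average $\mathbf 1\{W_i=1\}\phi(Z_i)$. By Hoeffding's inequality and a union bound, $O(r/\delta^2)$ tuples estimate all the quantities $\mathbb E[p_i\phi]$ within $\delta$, with probability at least $5/6$.

Choose a $[0,1]$-valued function $\hat p_i$ that minimizes the largest difference between $\hat{\mathbb E}[\hat p_i\phi]$ and these estimates. The true $p_i$ achieves a difference of at most $(2n+1)\delta$. Therefore
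$$\big|\hat{\mathbb E}[(\hat p_i-p_i)\phi]\big|\le(4n+2)\delta\qquad\text{for every }\phi. \tag{7}$$
Return the response computed from the $\hat p_i$ and the other estimated tables.

To bound the error, first replace the tables of the roots and the chain by their estimates. The evidence variables are roots, so a coupling shows that this changes the response by at most $n\delta$.

Next replace $p_i$ by $\hat p_i$, one index at a time. The change at step $i$ is the expectation of $(\hat p_i-p_i)(Z_i)\,\Delta_i((W_k)_{k\ne i})$. Generate each $W_k$ by comparing an independent uniform number with its current table entry. Condition on these numbers and on all roots outside $Z_i$. Each $W_k$ with $k\ne i$ is then a function of $Z_{ik}$ alone, so $\Delta_i$ becomes one of the functions $\phi$. The law of $Z_i$ is unchanged by this conditioning, so (7) bounds the change by $(4n+2)\delta$.

The total error is at most $n\delta+r(4n+2)\delta\le\varepsilon$. The number of tuples used is $O\big((r+\log n)/\delta^2\big)=O(n^5/\varepsilon^2)$. ∎
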